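\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\def\xdag{x^\dagger}
\def\ydel{y^\delta}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}

\begin{document}
\title{Sharp thresholds for computing quasisolutions of nonlinear inverse problems under a variational source condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasisolutions of nonlinear inverse problems converge with rates under a variational source condition, but they are global minimizers of a nonconvex function. We determine when they can be computed. Let the unknown lie in a ball of a Hilbert space. On the ball of three times the radius, let the derivative of the forward operator have Lipschitz constant $L$, and let the source condition hold with constant $\beta\in(0,1)$ and index function $2Rt$, all constants being known. The worst case cost has a threshold at $LR=2-\beta$ for general Banach data spaces, at $LR=1-\beta+\sqrt{1+(1-\beta)^2}$ for Hilbert data spaces, and at $LR=4-3\beta$ for quadratic operators into Hilbert spaces. Below these values, $O(\log(1/\delta))$ convex subproblems yield a quasisolution with tolerance $O(\delta)$ and error $O(\sqrt\delta)$ at noise level $\delta$, in any dimension. Above the first two, every randomized method needs a number of evaluations exponential in the dimension, and the task is NP-hard under randomized reductions. Above the third, deterministic methods need a number of Jacobians proportional to the dimension. For Hilbert data spaces, $\beta\geq\frac12$ and strictly concave index functions, we also find the exact limit of the worst case accuracy attainable with finitely many evaluations.
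\end{abstract}

\section{Introduction}
Let $X$ be a real Hilbert space and $Y$ a real Banach space. We wish to approximate a solution $\xdag\in X$ of the nonlinear equation
\begin{equation}\label{Fxy}
F(x)=y ,
\end{equation}
given data $\ydel\in Y$ with $\|y-\ydel\|\leq\delta$ and a number $\rho>0$ such that
\[
\xdag\in\cB:=\{x\in X\,:\,\|x\|^2\leq\rho\}.
\]
Ivanov's method of quasisolutions, cf.\ \cite{Ivanov62,KK18}, minimizes the residual over $\cB$. Allowing for a tolerance, we call $x$ an \emph{$\varepsilon$-quasisolution} if
\begin{equation}\label{quasi}
x\in\cB\quad\mbox{and}\quad\|F(x)-\ydel\|\leq\inf_{z\in\cB}\|F(z)-\ydel\|+\varepsilon .
\end{equation}

We call the problem \emph{admissible} if two conditions hold on the ball $\cD=3\cB$. First, $F$ is Fr\'echet differentiable with
\begin{equation}\label{Lip}
\|F'(x)-F'(z)\|\leq L\|x-z\|\qquad(x,z\in\cD).
\end{equation}
Second, $\xdag$ satisfies the variational source condition, cf.\ \cite{HKPS07},
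\begin{equation}\label{vsc}
2\langle\xdag,\xdag-x\rangle\leq\beta\|\xdag-x\|^2+\varphi(\|F(x)-y\|)\qquad(x\in\cD).
\end{equation}
Here $L>0$, $\beta\in(0,1)$, and the index function $\varphi$ is continuous, concave and nondecreasing with $\varphi(0)=0$. For $\rho=\|\xdag\|^2$, condition \eqref{vsc} immediately gives
\begin{equation}\label{rate}
(1-\beta)\|x-\xdag\|^2\leq\varphi(2\delta+\varepsilon)
\end{equation}
for every $\varepsilon$-quasisolution $x$, however large $L$ and $\varphi$ are.

The difficulty is to find such a point. Kaltenbacher, Rendl and Resmerita \cite{KRR} prove rates under \eqref{vsc} for inexact global minimizers and approach these by a sequence of possibly nonconvex trust region subproblems. They establish local convergence of this iteration at a fixed discretization level, under a positivity assumption on the Hessian of the Lagrangian. This leaves open whether the condition that gives the rates also makes the minimizers computable.

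We answer this question for the benchmark index function $\varphi(t)=2Rt$, $R>0$. The answer depends on how $LR$ compares with a threshold $\kappa_*$, which we determine in three settings:
\begin{equation}\label{thresholds}
\begin{array}{lll}
\mbox{(B)}&Y\mbox{ any Banach space:}&\kappa_*=\kappa_B:=2-\beta,\\[0.5ex]
\mbox{(H)}&Y\mbox{ a Hilbert space:}&\kappa_*=\kappa_H:=1-\beta+\sqrt{1+(1-\beta)^2},\\[0.5ex]
\mbox{(Q)}&Y\mbox{ a Hilbert space, $F$ quadratic:}&\kappa_*=\kappa_Q:=4-3\beta .
\end{array}
\end{equation}
Quadratic means that $F''$ is constant. One has $1<\kappa_B<\kappa_H<\kappa_Q$; for $\beta=\frac12$ the values are $\frac32$, $\frac{1+\sqrt5}{2}$ and $\frac52$. A \emph{method} knows the spaces as well as $\rho,L,\beta,\varphi,\delta,\ydel$, and evaluates $F$ and its derivatives at adaptively chosen points of $\cD$. Our results are as follows.
\begin{itemize}
\item If $LR<\kappa_*$, then $O(\log(1/\delta))$ evaluations of $F$ and $F'$, and as many convex subproblems, produce an $O(\delta)$-quasisolution with error $O(\sqrt\delta)$. No good starting point is needed, and the constants do not depend on the dimension (Theorem~\ref{th:upper}).
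\item If $LR\geq\kappa_*$ in (H) or (Q), then no deterministic method with at most $\dim X-2$ evaluations of $F$ and $F'$ has a smaller worst case error than the guess $x=0$ (Theorem~\ref{th:det}).
\item If $LR>\kappa_*$ in (B) or (H), then randomized methods with access to all derivatives need, in the worst case, a number of evaluations exponential in $\dim X$ (Theorem~\ref{th:rand}). Unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial time method even when a program for $F$ is handed over (Theorem~\ref{th:NP}).
\end{itemize}
In Section~\ref{sec:general} we treat setting (H) with $\beta\geq\frac12$ and strictly decreasing $\varphi(t)/t$. There we compute the infimum of the worst case errors that finitely many evaluations can achieve. It is positive whenever $\varphi(t)/t\to\infty$ as $t\to0$, although the bound \eqref{rate} tends to zero.

Earlier analyses under \eqref{Lip} mostly start from the range condition $\xdag=F'(\xdag)^*w$ with $L\|w\|<1$ of \cite{EKN89}. This implies \eqref{vsc} with $R=\|w\|$ and $\beta=LR$, and so lies below all three thresholds. For sufficiently small $w$, rates are known for the iteratively regularized Gauss--Newton method \cite{Bak92,BNS97,Jin08}, and global convergence is known for the TIGRA method \cite{Ramlau03,WARH14}. Closest to our upper bounds is the analysis of Newton type methods with general misfit and penalty terms under a Lipschitz type condition in \cite{Werner15}. Global solvers that exploit the structure of elliptic problems can be found in \cite{Harrach26,Wang26}. On the negative side, \cite{BMNW23} proves exponential lower bounds for certain Markov chain methods. The sharp bounds for Gauss--Newton methods in \cite{YG26} concern stationary points, or classes with a Polyak--\L ojasiewicz or convexity property. The new ingredient of our upper bounds is to apply \eqref{vsc} at a point beyond the new iterate, as seen from $\xdag$. The lower bounds show that this recovers the full admissible range of $LR$.

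\section{Computation of quasisolutions for $LR<\kappa_*$}\label{sec:upper}
Throughout this section the problem is admissible, and we fix an affine majorant
\begin{equation}\label{affine}
\varphi(t)\leq a+2\lambda t\quad(t\geq0),\qquad a\geq0,\quad\lambda>0,\qquad\kappa:=L\lambda .
\end{equation}
All three thresholds derive from the polynomial
\[
g(s)=(1+s)\bigl(2-\beta(1+s)\bigr)=2-\beta+2(1-\beta)s-\beta s^2 ,
\]
namely
\begin{equation}\label{gthr}
\kappa_B=g(0),\qquad\kappa_H=\max_{s\in\R}\frac{g(s)}{1+s^2},\qquad\kappa_Q=\tfrac43\,g(\tfrac12).
\end{equation}
The maximum is the larger eigenvalue of $\left(\begin{smallmatrix}2-\beta&1-\beta\\1-\beta&-\beta\end{smallmatrix}\right)$. It is attained at $s_*=(\kappa_H-\kappa_B)/(1-\beta)\in(0,1)$.

\subsection{A Gauss--Newton type step}
Suppose that we have $x_k\in\cB$ and a number $d_k>0$ with $\|x_k-\xdag\|\leq d_k$. Put $A=F'(x_k)$ and $\tau_k=\frac L2d_k^2+\delta$. For a parameter $\gamma\geq\kappa$ let
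\begin{equation}\label{step}
x_{k+1}=\mathop{\rm argmin}_{x\in\cB}\ \mathcal S_k\bigl(F(x_k)+A(x-x_k)-\ydel\bigr)+\|x\|^2+\gamma\|x-x_k\|^2 ,
\end{equation}
where
\[
\mathcal S_k(v)=2\lambda\|v\|\ \mbox{ in (B)},\qquad\mathcal S_k(v)=\frac{\lambda}{\tau_k}\|v\|^2\ \mbox{ in (H) and (Q)}.
\]
The cost function is continuous and strongly convex, so $x_{k+1}$ is well defined. In (H) and (Q), \eqref{step} is a convex trust region subproblem, to which for instance \cite{RW97} applies after discretization. We abbreviate
\[
h=x_{k+1}-x_k,\qquad e=\xdag-x_{k+1},\qquad r=F(x_k)+Ah-\ydel .
\]
By \eqref{Lip} and Taylor's formula,
\begin{equation}\label{basic}
\|h+e\|\leq d_k\quad\mbox{and}\quad\|r+Ae\|\leq\tau_k .
\end{equation}

\begin{lemma}\label{lem:step}
Let $s=0$ in {\rm(B)}, and $s\in[0,1]$ in {\rm(H)} and {\rm(Q)}. Then
\[
2\lambda\|r-sAe\|\leq\kappa d_k^2+2\lambda\delta+2(1+s)\langle x_{k+1}+\gamma h,e\rangle .
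\]
\end{lemma}
\begin{proof}
Note that $2\lambda\tau_k=\kappa d_k^2+2\lambda\delta$. Since $\xdag\in\cB$, the directional derivative of the cost function in \eqref{step} at $x_{k+1}$ in the direction $e$ is nonnegative. In (B), convexity of the norm therefore gives
\[
0\leq2\lambda(\|r+Ae\|-\|r\|)+2\langle x_{k+1}+\gamma h,e\rangle ,
\]
and the assertion follows from \eqref{basic}. In (H) and (Q) we obtain $-\frac{\lambda}{\tau_k}\langle r,Ae\rangle\leq\langle x_{k+1}+\gamma h,e\rangle$. Moreover,
\[
\|r-sAe\|^2=\|r+Ae\|^2-2(1+s)\langle r,Ae\rangle-(1-s^2)\|Ae\|^2\leq\tau_k^2-2(1+s)\langle r,Ae\rangle .
\]
It remains to use $2\|v\|\leq\tau_k+\|v\|^2/\tau_k$ with $v=r-sAe$.
\end{proof}

\subsection{Reduction of the error}
For $s\in[0,1]$, the point
\[
z_s=x_{k+1}-se=(1+s)x_{k+1}-s\xdag
\]
belongs to $\cD$. It depends on $\xdag$ and is used only in the analysis. As $\xdag-z_s=(1+s)e$, conditions \eqref{vsc} and \eqref{affine} yield
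\begin{equation}\label{reflect}
g(s)\|e\|^2+2(1+s)\langle x_{k+1},e\rangle\leq a+2\lambda\|F(z_s)-y\| .
\end{equation}

\begin{proposition}\label{prop:H}
For $s$ as in Lemma~\ref{lem:step},
\[
\bigl(g(s)+\gamma(1-s^2)\bigr)\|e\|^2\leq(\kappa+\gamma)d_k^2+a+4\lambda\delta .
\]
\end{proposition}
\begin{proof}
Since $z_s-x_k=h-se$, Taylor's formula gives
\[
2\lambda\|F(z_s)-y\|\leq2\lambda\|r-sAe\|+2\lambda\delta+\kappa\|h-se\|^2 .
\]
We insert this and Lemma~\ref{lem:step} into \eqref{reflect}. The terms containing $\langle x_{k+1},e\rangle$ cancel, and with $\kappa\leq\gamma$ we get
\[
g(s)\|e\|^2\leq a+4\lambda\delta+\kappa d_k^2+\gamma\bigl(2(1+s)\langle h,e\rangle+\|h-se\|^2\bigr).
\]
The last bracket equals $\|h+e\|^2-(1-s^2)\|e\|^2$, so \eqref{basic} completes the proof.
\end{proof}

For quadratic operators the Taylor remainders at $z_s$ and at $\xdag$ are related, and the choice $s=\frac12$ removes their part that is quadratic in $e$.

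\begin{proposition}\label{prop:Q}
Let $Y$ be a Hilbert space, $a=0$, $\kappa<\kappa_Q$, and
\begin{equation}\label{parQ}
\Delta=\tfrac12(\kappa_Q-\kappa),\qquad\gamma=\kappa+\frac{\kappa^2}{2\Delta},\qquad c=\kappa+2\gamma .
\end{equation}
If $F$ is quadratic, then
\[
(c+\Delta)\|e\|^2\leq c\,d_k^2+4\lambda\delta .
\]
If instead $F''$ exists and has Lipschitz constant $M$ on $\cD$, and $4\lambda\delta\leq d_k^2$, the same estimate holds with $14\lambda Md_k^3$ added on the right.
\end{proposition}
\begin{proof}
Let $\Gamma=F''(x_k)$, so that $\|\Gamma\|\leq L$. Let $T$ be the remainder of the second order Taylor expansion at $x_k$. It satisfies $\|T(x)\|\leq\frac M6\|x-x_k\|^3$, with $M=0$ in the quadratic case. For $z=z_{1/2}$ we have
\begin{align*}
F(z)-\ydel&=r-\tfrac12Ae+\tfrac12\Gamma(h-\tfrac12e,h-\tfrac12e)+T(z),\\
y-\ydel&=r+Ae+\tfrac12\Gamma(h+e,h+e)+T(\xdag).
\end{align*}
Combining these identities with the weights $\frac43$ and $-\frac13$ eliminates $\Gamma(e,e)$:
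\[
\tfrac43(F(z)-y)+y-\ydel=r-Ae+\tfrac12\Gamma(h,h)-\Gamma(h,e)+\tfrac43T(z)-\tfrac13T(\xdag).
\]
Now multiply \eqref{reflect} for $s=\frac12$ by $\frac43$, and apply Lemma~\ref{lem:step} with $s=1$. The terms $4\langle x_{k+1},e\rangle$ cancel, which leaves
\[
\kappa_Q\|e\|^2\leq\kappa d_k^2+4\lambda\delta+4\gamma\langle h,e\rangle+\kappa\|h\|^2+2\kappa\|h\|\,\|e\|+E,
\]
where $E=\frac{\lambda M}{9}(4\|z-x_k\|^3+d_k^3)$. By \eqref{basic} and Young's inequality,
\[
4\gamma\langle h,e\rangle\leq2\gamma(d_k^2-\|h\|^2-\|e\|^2),\qquad2\kappa\|h\|\,\|e\|\leq\frac{\kappa^2}{\Delta}\|h\|^2+\Delta\|e\|^2 .
\]
The resulting coefficient of $\|h\|^2$ is $-\kappa<0$, and $\kappa_Q-\Delta+2\gamma=c+\Delta$. Hence $(c+\Delta)\|e\|^2\leq cd_k^2+4\lambda\delta+E$.

If $4\lambda\delta\leq d_k^2$, Proposition~\ref{prop:H} with $s=0$ gives $(1+\gamma)\|e\|^2\leq(1+2\gamma)d_k^2$. Thus $\|z-x_k\|\leq d_k+\frac32\|e\|\leq(1+\frac32\sqrt2)d_k$, and $E\leq14\lambda Md_k^3$.
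\end{proof}

\subsection{Algorithm and convergence rate}
In (Q) we use the parameters \eqref{parQ}. In (B) and (H) we take
\begin{equation}\label{parH}
\Delta=g(s)-\kappa(1+s^2),\qquad\gamma=\kappa,\qquad c=2\kappa ,
\end{equation}
with $s=0$ in (B) and, unless stated otherwise, $s=s_*$ in (H). By \eqref{gthr}, in each setting $\Delta>0$ exactly when $\kappa<\kappa_*$.

\begin{algorithm}\label{alg}
Choose $x_0\in\cB$ and $d_0>0$ with $\|x_0-\xdag\|\leq d_0$, for instance $x_0=0$ and $d_0^2=\rho$. For $k=0,1,\dots$, compute $x_{k+1}$ from \eqref{step} and set
\[
d_{k+1}^2=\frac{c\,d_k^2+a+4\lambda\delta}{c+\Delta}.
\]
\end{algorithm}

Whenever $\Delta>0$, Propositions~\ref{prop:H} and~\ref{prop:Q} and induction show that
\begin{equation}\label{conv}
\|x_k-\xdag\|^2\leq d_k^2\leq q^kd_0^2+\frac{a+4\lambda\delta}{\Delta},\qquad q:=\frac{c}{c+\Delta}<1 .
\end{equation}

\begin{theorem}\label{th:upper}
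Consider an admissible problem in one of the settings \eqref{thresholds}, with $\varphi(t)=2Rt$, $LR<\kappa_*$ and $\delta>0$. Run Algorithm~\ref{alg} with $a=0$, $\lambda=\frac12(R+\kappa_*/L)$, $x_0=0$ and $d_0^2=\rho$. There is a constant $C$, depending only on $\beta$ and $LR$, such that
\[
x_k\in\cB,\qquad\|F(x_k)-\ydel\|\leq C\delta,\qquad\|x_k-\xdag\|^2\leq CR\delta
\]
for all $k\geq C\log\bigl(2+\frac{\rho}{R\delta}\bigr)$. In particular, $x_k$ is a $C\delta$-quasisolution.
\end{theorem}
\begin{proof}
The numbers $\kappa,\gamma,\Delta,q$ and $\lambda/R$ depend only on $\beta$ and $LR$. As soon as $q^k\rho\leq\lambda\delta$, estimate \eqref{conv} gives $d_k^2\leq(1+4/\Delta)\lambda\delta$, which is the error bound. For the residual, Lemma~\ref{lem:step} with $s=0$ and the inequality $\kappa\|h\|^2+2\gamma\langle h,e\rangle\leq\gamma d_k^2$ yield
\[
2\lambda\|F(x_{k+1})-\ydel\|\leq2\lambda\|r\|+\kappa\|h\|^2\leq(\kappa+\gamma)d_k^2+2\lambda\delta+2\langle x_{k+1},e\rangle .
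\]
Condition \eqref{vsc} at $x_{k+1}$ implies $\langle x_{k+1},e\rangle\leq R(\|F(x_{k+1})-\ydel\|+\delta)$. Hence
\[
2(\lambda-R)\|F(x_{k+1})-\ydel\|\leq(\kappa+\gamma)d_k^2+4\lambda\delta .\qedhere
\]
\end{proof}

Operators with Lipschitz continuous second derivative, as considered in \cite{KRR}, inherit the larger threshold $\kappa_Q$ locally. The radius of convergence does not shrink with $\delta$.

\begin{corollary}
Consider an admissible problem with Hilbert space $Y$ and $\varphi(t)=2Rt$, and let $F''$ have Lipschitz constant $M$ on $\cD$. Let $R\leq\lambda<\kappa_Q/L$ and $a=0$, use \eqref{parQ}, and assume $28\lambda Md_0\leq\Delta$ and $8\lambda\delta\leq\Delta d_0^2$. Then Algorithm~\ref{alg}, with $(c,\Delta)$ replaced by $(c+\frac\Delta2,\frac\Delta2)$ in the update of $d_k$, satisfies
\[
\|x_k-\xdag\|^2\leq\Bigl(\frac{c+\Delta/2}{c+\Delta}\Bigr)^kd_0^2+\frac{8\lambda\delta}{\Delta}.
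\]
\end{corollary}
\begin{proof}
The sequence $d_k^2$ is nonincreasing with limit $8\lambda\delta/\Delta$, and $\Delta<2$. Therefore $4\lambda\delta\leq d_k^2$ and $14\lambda Md_k^3\leq\frac\Delta2d_k^2$ for all $k$. Proposition~\ref{prop:Q} gives $\|x_k-\xdag\|\leq d_k$ by induction.
\end{proof}

\begin{remark}
In (B), the step \eqref{step} is the prox-linear step, cf.\ \cite{DP19,Nesterov07}, for the functional $\|x\|^2+2\lambda\|F(x)-\ydel\|$. The case $s=0$ of our proof is the usual argument for that method, and what is new in (B) is that its range cannot be enlarged. In (H) and (Q), \eqref{step} is an iteratively regularized Gauss--Newton step \cite{Bak92} with an additional Levenberg--Marquardt term. Majorizing the residual norm by a quadratic is also the basis of Nesterov's method of three squares, cf.\ \cite{YG26}.
\end{remark}

\begin{example}
The Hilbert space iteration can leave local minima of the functional just mentioned. Let $X=Y=\R$, $\xdag=1$, $\bar x=1-2/\beta$, $\rho\geq\bar x^2$, $F(x)=\frac12(x-1)(x-\bar x)$, and $\ydel=y=0$, $\delta=0$. Then $L=1$ and $2(1-x)-\beta(1-x)^2=-2\beta F(x)$, so \eqref{vsc} holds with $\varphi(t)=2\lambda t$ for each $\lambda\geq\beta$. For $\kappa_B<\lambda<\kappa_H$ we have $\lambda|F'(\bar x)|>|\bar x|$. Thus $\bar x$ is a strict local minimizer of $x^2+2\lambda|F(x)|$ and a fixed point of the prox-linear step. By \eqref{conv}, variant (H) started at $\bar x$ still converges to $\xdag$.
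\end{example}

\section{Lower bounds for arbitrary methods}\label{sec:lower}
We use the classical device of hiding a direction in a space of high dimension, cf.\ \cite{NY83}. The task is to do this with exactly the constants \eqref{thresholds}.

\subsection{Three model operators}
Let $X=\R^n$ or $X=\ell^2$. For a unit vector $u$ write $t=\langle x,u\rangle$, and for $\eta\in[0,1)$ put
\[
\psi(t)=\Bigl(\frac{\max\{t-\eta,0\}}{1-\eta}\Bigr)^2,\qquad\Lambda_\eta=\frac{2+3\eta}{(1-\eta)^2}-1 .
\]
Then $\psi(1)=1$ and $\psi(t)\leq t^2$ on $[0,1]$, and the difference quotients of $\psi'$ lie in $[0,2(1-\eta)^{-2}]$. Also $\Lambda_\eta\to\Lambda_0=1$ as $\eta\to0$.

In (B) we require $u\geq0$ componentwise. We equip $Y=\R\times X$ with the norm
\[
\|(\alpha,z)\|=\sup\{|\alpha-\langle v,z\rangle|\,:\,v\geq0,\ \|v\|\leq1\},
\]
which is equivalent to the Euclidean one and does not depend on $u$, and set
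\[
F_u(x)=\bigl(\tfrac12(1-\psi(t)),\ x-\psi(t)u\bigr).
\]
In (H) we take $Y=\R\oplus X\oplus\R$ and
\[
F_u(x)=\bigl(\tfrac12(1+\|x\|^2)-\psi(t),\ \eta(x-\psi(t)u),\ \eta(1-\psi(t))\bigr).
\]
In (Q) we take $\eta=0$ and $Y=\R\oplus X\oplus(X\otimes X)$, with the Hilbert--Schmidt norm on the last summand. With $\omega=(2-\beta)/\kappa_Q$ and $\omega'=1-\omega=2(1-\beta)/\kappa_Q$, let
\[
F_u(x)=\tfrac12\bigl(\sqrt\omega\,(1-\|x\|^2),\ \sqrt{\omega'}\,(x-t^2u),\ \sqrt{\omega'}\,(x\otimes x-t^2u\otimes u)\bigr).
\]
In each case $F_u(u)=0$. We denote by $G$ the map obtained by deleting the terms with $\psi(t)$ or $t^2$; it does not depend on $u$. For $\eta>0$ the operators in (B) and (H) are injective, because $F_u(x)$ determines first $\psi(t)$ and then $x$.

\begin{lemma}\label{lem:model}
In each setting $F_u'$ has Lipschitz constant at most $\Lambda_\eta$, and
\begin{equation}\label{V}
V(x):=2\langle u,u-x\rangle-\beta\|u-x\|^2\leq2\kappa_*\|F_u(x)\|\qquad(x\in X).
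\end{equation}
\end{lemma}
\begin{proof}
We have $V(x)\leq g(-t)$. This is nonpositive for $t\geq1$, and
\begin{equation}\label{gpos}
g(-t)=(1-t)(2-\beta+\beta t)\leq(2-\beta)(1-t^2)\qquad(0\leq t\leq1).
\end{equation}

(B) The nonlinear part of $F_u$ is $-\psi(t)(\frac12,u)$. Since $0\leq\langle v,u\rangle\leq1$ for all $v$ in the definition of the norm, $\|(\frac12,u)\|=\frac12$. So the Lipschitz constant is at most $(1-\eta)^{-2}\leq\Lambda_\eta$. For $t\in[0,1]$, the choice $v=0$ gives $2\|F_u(x)\|\geq1-t^2$, and \eqref{gpos} applies. For $t=-s<0$, the choice $v=u$ gives $2\|F_u(x)\|\geq1+2s$, while $g(s)\leq(2-\beta)(1+2s)$.

(H) The gradient of the first component is $x-\psi'(t)u$, with Lipschitz constant at most $2(1-\eta)^{-2}-1$. The other two components contribute at most $2\sqrt2\,\eta(1-\eta)^{-2}$. The first component also shows that
\begin{equation}\label{lowH}
2\|F_u(x)\|\geq\begin{cases}1+t^2&\mbox{if }t\leq0,\\1-t^2&\mbox{if }0\leq t\leq1.\end{cases}
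\end{equation}
Now \eqref{V} follows from \eqref{gthr}, \eqref{gpos} and $2-\beta\leq\kappa_H$.

(Q) Put $\nu=\|x\|^2$. From $\|x\otimes x-t^2u\otimes u\|^2=\nu^2-t^4$ we get
\[
\|F_u''(x,x)\|^2=\omega\nu^2+\omega't^4+\omega'(\nu^2-t^4)=\nu^2 ,
\]
so $\|F_u''\|=1$ by polarization. With $\xi=1-\nu$, $\zeta=\nu-t$ and $m=\nu-t^2\geq0$, expansion gives
\begin{align*}
V(x)&=\kappa_Q(\omega\xi+\omega'\zeta),\\
4\|F_u(x)\|^2&=\omega\xi^2+\omega'(\nu+\nu^2-2t^3)=\omega\xi^2+\omega'\zeta^2+\omega'm(1+2t).
\end{align*}
Consequently
\[
4\|F_u(x)\|^2-(V(x)/\kappa_Q)^2=\omega'\bigl(\omega(\zeta-\xi)^2+m(1+2t)\bigr).
\]
This is nonnegative if $t\geq-\frac12$. Otherwise $b=-(1+2t)>0$ and $\zeta-\xi=2m+b(1-t)\geq2m+b$. Since $\omega\geq\frac12$, we obtain $\omega(\zeta-\xi)^2\geq4mb\geq mb$, and the expression is again nonnegative.
\end{proof}

For $0<d\leq\sqrt\rho$ we rescale the models to
\begin{equation}\label{scaled}
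F(x)=\frac{Ld^2}{\Lambda_\eta}F_u(x/d),\qquad\xdag=du,\qquad\ydel=y=0 .
\end{equation}
By Lemma~\ref{lem:model}, \eqref{Lip} holds, and the problem is admissible for $\varphi(t)=2Rt$ whenever
\begin{equation}\label{margin}
\Lambda_\eta\kappa_*\leq LR .
\end{equation}
The data are exact, hence compatible with every noise level, and carry no information on $u$. In the theorems below, $Y$ is the space just defined.

\subsection{The number of evaluations}
\begin{theorem}\label{th:det}
Let $\varphi(t)=2Rt$ with $LR\geq\kappa_*$ in setting {\rm(H)} or {\rm(Q)}, and let $\dim X\geq N+2$. For every deterministic method that evaluates $F$ and $F'$ at no more than $N$ points, there is an admissible problem with exact data and $\|\xdag\|^2=\rho$ on which its output $\hat x$ satisfies $\|\hat x-\xdag\|\geq\sqrt\rho$. In {\rm(Q)}, any of the $N$ evaluations may instead return the operator $F''(v,\cdot)$ for a chosen direction $v$.
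\end{theorem}
\begin{proof}
Take $\eta=0$ and $d=\sqrt\rho$, so that \eqref{margin} holds. Run the method on \eqref{scaled} with $G$ in place of $F_u$. Choose $u$ orthogonal to the $N$ points or directions used and to the output. For $x\perp u$ we have $F_u(x)=G(x)$ and $F_u'(x)=G'(x)$, and in (Q) also $F_u''(x,\cdot)=G''(x,\cdot)$. Hence the run with $F_u$ is the same, and its output is orthogonal to $\xdag$.
\end{proof}

In (B) and (H) we can allow much more. A \emph{local evaluation} at $x$ returns the germ of $F$ at $x$, and with it every derivative that exists there. For integers $J,p$ with $Jp\leq\dim X$, we index $Jp$ of the coordinates by pairs $(j,i)$. A word $w\in\{0,\dots,p-1\}^J$ then defines the nonnegative unit vector $u(w)$ with entries $J^{-1/2}$ at the positions $(j,w_j)$, $j=1,\dots,J$, and zeros elsewhere.

\begin{lemma}\label{lem:hide}
In setting {\rm(B)} or {\rm(H)}, let $\eta\in(0,1)$, $\sigma\geq3$, $p\geq4\sigma^2/\eta^2$, and $u=u(w)$ with $w$ uniformly distributed. A randomized method making at most $N$ local evaluations of $F_u$, at points of norm at most $\sigma$, achieves $\|\hat x-u\|\leq1-\eta$ with probability at most $(N+1)\exp(-\eta^2J/(8\sigma^2))$.
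\end{lemma}
\begin{proof}
Fix $x$ with $\|x\|\leq\sigma$. Then $\langle x,u\rangle=J^{-1/2}\sum_jx_{j,w_j}$ is a sum of independent variables, with mean at most $\sigma/\sqrt p\leq\eta/2$. The squared lengths of their ranges add up to at most $4\sigma^2/J$. By Hoeffding's inequality,
\[
\mathbb P(\langle x,u\rangle\geq\eta)\leq\exp(-\eta^2J/(8\sigma^2)).
\]
Now fix the random choices of the method and run it on $G$. The resulting evaluation points and the output $\hat x$ do not depend on $u$. If all evaluation points satisfy $\langle x,u\rangle<\eta$, then $F_u=G$ near each of them, and the run on $F_u$ is the same. If in addition $\langle\hat x,u\rangle<\eta$ or $\|\hat x\|>\sigma$, then $\|\hat x-u\|>1-\eta$. A union bound and averaging over the random choices finish the proof.
\end{proof}

\begin{theorem}\label{th:rand}
Let $\varphi(t)=2Rt$ with $LR>\kappa_*$ in setting {\rm(B)} or {\rm(H)}, and let $\theta\in(0,1)$. There is $c_0=c_0(\beta,LR,\theta)>0$ such that the following holds for $X=\R^n$ with $n$ sufficiently large. For every randomized method with at most $N$ local evaluations, there is an admissible problem with injective $F$, exact data and $\|\xdag\|^2=\rho$ on which
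\[
\mathbb P\bigl(\|\hat x-\xdag\|\leq\theta\sqrt\rho\bigr)\leq(N+1)\exp(-c_0n).
\]
\end{theorem}
\begin{proof}
Choose $\eta\in(0,1-\theta)$ satisfying \eqref{margin}, and $d=\sqrt\rho$ in \eqref{scaled}. Apply Lemma~\ref{lem:hide} with $\sigma=3$, $p=\lceil36/\eta^2\rceil$ and $J=\lfloor n/p\rfloor$. The bound holds on average over $w$, hence for some $w$.
\end{proof}

\subsection{Explicitly given forward operators}
The thresholds $\kappa_B$ and $\kappa_H$ remain barriers when $F$ is no longer a black box. We use two known results.
\begin{itemize}
\item If a randomized polynomial time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV86}.
\item Let $p$ be prime, $S\subseteq\mathbb F_p^2$, and let $2\leq l\leq p$ and $m\geq1$ be integers with $m^2>(l-1)|S|$. Then all polynomials over $\mathbb F_p$ of degree less than $l$ whose graph contains at least $m$ points of $S$ can be listed in time polynomial in $p$ \cite{GS99}.
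\end{itemize}

\begin{theorem}\label{th:NP}
In setting {\rm(B)} or {\rm(H)}, fix $\beta,\theta\in(0,1)$, $\rho=1$, a rational $L$, and $\varphi(t)=2Rt$ with $LR>\kappa_*$. Consider admissible problems on $\R^n$ with exact data $y=0$, given by a polynomial time program that evaluates $F$ and $F'$ exactly at rational points of $\cD$. If a randomized algorithm, running in time polynomial in $n$ and the length of the program, finds $\hat x$ with $\|\hat x-\xdag\|\leq\theta$ with probability at least $\frac23$ on all these problems, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Choose a rational $\eta\in(0,1-\theta)$ satisfying \eqref{margin}, and put $K=\lceil36/\eta^2\rceil$. Let $\Phi$ be a formula in $l\geq2$ variables with exactly one satisfying assignment $b^*$. Take $J=(K^2l)^2$, a prime $p\in(J,2J]$, and $n=Jp$. To $b\in\{0,1\}^l$ we assign the polynomial $P_b(j)=\sum_{i=1}^lb_ij^{i-1}$ over $\mathbb F_p$ and the rational vector $u_b=u(P_b(1),\dots,P_b(J))$.

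We claim that for rational $x$ with $\|x\|\leq3$, all $b$ with $\langle x,u_b\rangle>\eta$ can be listed in polynomial time. The set
\[
S=\{(j,i)\,:\,x_{j,i}>\eta/(2\sqrt J)\}
\]
has at most $36J/\eta^2\leq KJ$ elements. If the graph of $P_b$ contains $m_b$ of them, the Cauchy--Schwarz inequality gives $\langle x,u_b\rangle\leq\eta/2+3\sqrt{m_b/J}$. Thus $\langle x,u_b\rangle>\eta$ forces $m_b\geq J/K$. Since $(J/K)^2\geq KJl>(l-1)|S|$, the claim follows from \cite{GS99}.

Consider \eqref{scaled} with $d=1$ and $u=u_{b^*}$. A program for it can be written down from $\Phi$ alone. On input $x$, it forms the above list and tests each entry in $\Phi$. If it finds $b^*$, it uses the formula for $F_u$. Otherwise $\langle x,u\rangle\leq\eta$, so $F_u(x)=G(x)$ and $F_u'(x)=G'(x)$. Its running time is bounded by a fixed polynomial in the lengths of $\Phi$ and $x$.

Finally, $\|\hat x-u\|\leq\theta$ implies $\|\hat x\|\leq2$ and $\langle\hat x,u\rangle\geq1-\theta>\eta$. So the list for $\hat x$ contains $b^*$, and \cite{VV86} applies.
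\end{proof}

\begin{remark}
By \eqref{rate}, every $\varepsilon$-quasisolution of these problems with $\varepsilon\leq(1-\beta)\theta^2\rho/(2R)$ lies within $\theta\sqrt\rho$ of $\xdag$. All three theorems are therefore lower bounds for computing quasisolutions, even with a fixed tolerance. The problems can be made ill-posed by adding an injective compact linear operator as an orthogonal direct summand, which preserves \eqref{Lip} and \eqref{vsc}.
\end{remark}

\begin{remark}
These bounds concern the worst case over the admissible class, and do not exclude efficient methods for operators with further structure. We leave open the borderline value $LR=\kappa_B$ in (B). In (Q) we only exclude a cost independent of the dimension, and only for deterministic methods. An exponential bound on the number of exact evaluations is impossible there, since $n+1$ evaluations of $F$ and $F'$ determine a quadratic operator on $\R^n$.
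\end{remark}

\section{Attainable accuracy for general index functions}\label{sec:general}
We now take $X=Y=\ell^2$ and define
\begin{equation}\label{dstar}
d_*=\sup\Bigl\{d\geq0\,:\,g(s)\,d^2\leq\varphi\bigl(\tfrac L2(1+s^2)d^2\bigr)\mbox{ for all }s\in[0,1]\Bigr\}.
\end{equation}
Let $\mathcal E(N,\delta)$ be the infimum, over all randomized methods with at most $N$ local evaluations, of the supremum of $\mathbb E\|\hat x-\xdag\|$ over all admissible problems with noise level $\delta$.

\begin{theorem}\label{th:limit}
Let $\beta\in[\frac12,1)$ and let $\varphi(t)/t$ be strictly decreasing on $(0,\infty)$. Then
\[
\inf_{N\in\mathbb N,\ \delta>0}\mathcal E(N,\delta)=\min\{\sqrt\rho,\,d_*\}.
\]
Every accuracy $d>d_*$ is reached by Algorithm~\ref{alg} with suitable parameters, for all sufficiently small $\delta$ and in a number of steps independent of $\delta$.
\end{theorem}
\begin{proof}
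The output $\hat x=0$ has error at most $\sqrt\rho$. Let $d>d_*$. Then there is $s\in[0,1]$ with $\varphi(t_0)<g(s)d^2$, where $t_0=\frac L2(1+s^2)d^2$. Take a supporting line of $\varphi$ at $t_0$ and increase its slope slightly. This gives a majorant \eqref{affine} with $a+2\lambda t_0<g(s)d^2$. For the parameters \eqref{parH} with this $s$, the last inequality reads $a<\Delta d^2$; in particular $\Delta>0$. By \eqref{conv}, $\|x_k-\xdag\|<d$ once $q^k\rho+4\lambda\delta/\Delta<d^2-a/\Delta$. This proves the upper bound and the last assertion.

For the lower bound let $0<d<\min\{\sqrt\rho,d_*\}$. As $\varphi(t)/t$ is strictly decreasing, the inequalities in \eqref{dstar} are strict for this $d$. By continuity and compactness, for all sufficiently small $\eta>0$,
\begin{equation}\label{slack}
g(s)\,d^2\leq\varphi\Bigl(\frac{L}{2\Lambda_\eta}(1+s^2)d^2\Bigr)\qquad(0\leq s\leq1).
\end{equation}
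Since $\beta\geq\frac12$, the function $g$ decreases on $[1,\infty)$, so \eqref{slack} holds for all $s\geq0$.

We show that the problem \eqref{scaled} in setting (H) is admissible. This amounts to
\[
d^2V(x)\leq\varphi\bigl(Ld^2\|F_u(x)\|/\Lambda_\eta\bigr).
\]
Recall that $V(x)\leq g(-t)$. For $t\geq1$ there is nothing to prove. For $t=-s\leq0$ we use \eqref{lowH} and \eqref{slack}. For $0\leq t\leq1$, we use \eqref{gpos}, then \eqref{slack} with $s=0$, and concavity of $\varphi$ to get
\[
d^2V(x)\leq(1-t^2)\,\varphi\Bigl(\frac{Ld^2}{2\Lambda_\eta}\Bigr)\leq\varphi\Bigl(\frac{Ld^2(1-t^2)}{2\Lambda_\eta}\Bigr),
\]
and \eqref{lowH} applies again.

Lemma~\ref{lem:hide} with $\sigma=3\sqrt\rho/d$ now gives, for every $J$,
\[
\mathcal E(N,\delta)\geq(1-\eta)\,d\,\bigl(1-(N+1)\exp(-\eta^2J/(8\sigma^2))\bigr).
\]
Let $J\to\infty$, then $\eta\to0$, and finally $d\to\min\{\sqrt\rho,d_*\}$.
\end{proof}

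\begin{example}
For a H\"older index function $\varphi(t)=Ct^\mu$ with $C>0$, $0<\mu<1$, and $\beta\geq\frac12$, we obtain
\[
d_*^{\,2-2\mu}=C\Bigl(\frac L2\Bigr)^\mu\min_{0\leq s\leq1}\frac{(1+s^2)^\mu}{g(s)}>0 .
\]
More generally, $d_*>0$ whenever $\varphi(t)/t\to\infty$ as $t\to0$, as is the case for logarithmic index functions. Quasisolutions with radius $\|\xdag\|$ then converge uniformly over the admissible class by \eqref{rate}. By Theorem~\ref{th:limit}, no method does so if its number of evaluations is bounded by a function of $\delta$, however fast that function grows and however small $L>0$ is.
\end{example}

\end{document}
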